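# ON THE RESIDUAL OF THE HALPERN–MANN ITERATION UNDER HAUSDORFF PERTURBATIONS: A SHARP LOGARITHMIC LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Halpern–Mann iteration for a nonexpansive mapping and an inverse-strongly monotone mapping in a Hilbert space, when the bounded constraint set is known at step $n$ only up to a nonincreasing Hausdorff error $\sigma_n$. For constant averaging and step parameters and anchoring parameters $2/(n+q)$, we show that errors $\sigma_n\le\sigma$ leave the $n$-th iterate with residual $O\big(1/n+\sqrt{\sigma\log(1/\sigma)}\big)$. An example in $\ell^2$ shows that the logarithm is necessary. The rate $O(1/n)$ of the exact iteration is preserved for all problems if and only if $\sigma_n=O(1/(n^2\log n))$. For variational inequalities governed by a gradient the logarithm disappears, and the exact condition is $\sigma_n=O(1/n^2)$.

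*Mathematics Subject Classification:* 47H05, 47H09, 47J25.
*Keywords:* inverse-strongly monotone mapping, metric projection, Hausdorff distance, Halpern iteration, error accumulation.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $\Omega\subset H$ is nonempty, bounded, closed and convex. We write $d_H$ for the Hausdorff distance and $P_K$ for the metric projection onto a nonempty closed convex set $K$. Thus $p=P_Kx$ exactly when $p\in K$ and $\langle x-p,y-p\rangle\le0$ for all $y\in K$.

Let $S:\Omega\to\Omega$ be nonexpansive, with fixed point set $F(S)$. Let $T:H\to H$ be $\alpha$-inverse-strongly monotone, that is,
$$\langle x-y,Tx-Ty\rangle\ge\alpha\|Tx-Ty\|^2,\qquad x,y\in H.$$
The set of $x\in\Omega$ with $\langle Tx,y-x\rangle\ge0$ for all $y\in\Omega$ is denoted by $VI(\Omega,T)$. For $0<\lambda\le2\alpha$ the mapping $I-\lambda T$ is nonexpansive, and we put
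$$W=SP_\Omega(I-\lambda T),\qquad r(x)=\|x-Wx\|.$$
If $S=I$, then $r$ is the natural residual of the variational inequality. If $\lambda<2\alpha$ and $F(S)\cap VI(\Omega,T)\ne\emptyset$, then $r$ vanishes exactly on this intersection (see [2]).

Xu and Wang [17] studied the strong convergence of the scheme
$$x_0=u\in\Omega,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS_{n+1}P_{\Omega_{n+1}}(x_n-\lambda_nTx_n).\tag{1.1}$$
Here $\alpha_n,\beta_n,\gamma_n\ge0$ have sum $1$, the mapping $S_n$ approximates $S$, and $d_H(\Omega_n,\Omega)\le\sigma_n$. They require $\sigma_n/\alpha_n\to0$ and give no rate. We ask what (1.1) achieves when the errors persist, and how quickly they must decay if they are not to slow it down.

With exact data, Halpern's iteration has residual $O(1/n)$ [13], which is the optimal order [12]. In smooth convex minimization with an inexact oracle, acceleration forces errors to accumulate [6], and one might expect the same here.

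A Hausdorff error $\sigma_k$ moves the projection by $e_k=O(\sqrt{\sigma_k})$ on bounded sets [1]. Inserting this into the known estimates for inexact iterations gives the following.

- For the Krasnosel'skii–Mann iteration, the bound of Bravo, Cominetti and Pavez-Signé [3] becomes $O(n^{-1/2}+\sqrt{n\sigma})$ when $\sigma_k\le\sigma$. At best this is of order $\sigma^{1/4}$.
- For Halpern's iteration, the bound of Liang, Xu, Toh and Zhu [10] becomes $O(1/n+\sqrt{n\sigma})$, at best of order $\sigma^{1/3}$. It gives the rate $O(1/n)$ when $\sum n^2\sigma_n<\infty$. See [18] for relaxed proximal versions under weighted summability conditions.
- The best bound we know is Lee's [9] for the dual Halpern iteration, which becomes $O(1/n+\sqrt\sigma\log n)$. That method needs the number of steps in advance.

For suitable parameters, we show that (1.1) itself satisfies $r(x_n)=O\big(1/n+\sqrt{\sigma\log(1/\sigma)}\big)$ for all $n$, and that this is sharp. A suitably selected iterate has residual $O(1/n+\sqrt\sigma)$, and no method can improve the term $\sqrt\sigma$. The term $\beta_nx_n$ is essential: without it, arbitrarily small errors can keep the residual above $1$. All results concern the residual, and not the distance to the solution set.

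A similar logarithm is known for the last function value in the stochastic subgradient method [7, 14]. Last-iterate residuals under zero-mean noise are studied in [5, 16]. Our errors are arbitrary.

We need four lemmas. The first is due to Moreau and the second is a standard identity.

**Lemma 1.1.** [11] *If $K,L$ are nonempty closed convex sets with $d_H(K,L)\le\sigma$, then for all $x,y\in H$,*
$$\|P_Kx-P_Ly\|^2\le\|x-y\|^2+2\sigma\big(d(x,K)+d(y,L)\big).$$

*Proof.* Let $p=P_Kx$ and $p'=P_Ly$. Since $d(p',K)\le\sigma$, we have $\langle x-p,p'-p\rangle\le\sigma\|x-p\|$. Likewise $\langle y-p',p-p'\rangle\le\sigma\|y-p'\|$. Add these and use $2\langle x-y,p-p'\rangle\le\|x-y\|^2+\|p-p'\|^2$. □

**Lemma 1.2.** *Let $0<\beta<1$, $\gamma=1-\beta$, $x^+=\beta x+\gamma z$ and $y^+=\beta y+\gamma z'$. Then*
$$\|x^+-y^+\|^2+\frac\beta\gamma\|(x^+-x)-(y^+-y)\|^2=\beta\|x-y\|^2+\gamma\|z-z'\|^2.$$

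The next lemma is our main tool. It replaces the lemma of Suzuki [15] used in [17], which compares only consecutive steps. We compare all pairs of steps and pass between dyadic scales by the parallelogram law, a familiar device in metric geometry [8].

**Lemma 1.3.** *Let $0<\rho\le1/4$, $\delta,\kappa\ge0$, $x_0,\dots,x_{N+1}\in H$ and $v_k=x_{k+1}-x_k$. Suppose that for $0\le i<j\le N$,*
$$\|x_{j+1}-x_{i+1}\|^2+\rho\|v_j-v_i\|^2\le\|x_j-x_i\|^2+\delta+\kappa(j-i)^2.\tag{1.2}$$
*Then, with $J=\lceil\log_4(N+1)\rceil$,*
$$\|v_N\|^2\le2\|v_0\|^2+2\kappa(N+1)+\Big(4+\frac J{4\rho}\Big)\delta.$$

*Proof.* For integers $1\le h\le t\le N+1$, put
$$E_h(t)=\frac{\|x_t-x_{t-h}\|^2}{h^2},\qquad F_h(t)=E_h(t)-2\|v_0\|^2-2\kappa t.$$
For $h\le k\le N$, (1.2) gives
$$E_h(k+1)\le E_h(k)-\frac{\rho}{h^2}\|v_k-v_{k-h}\|^2+\frac\delta{h^2}+\kappa.\tag{1.3}$$
Taking $i=0$ in (1.2), we also have
$$\|x_{h+1}-x_0\|\le\|v_0\|+(\|x_h-x_0\|^2+\delta+\kappa h^2)^{1/2}.$$
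For $a,b,c\ge0$ we have
$$((a+b)^2+c)^{1/2}\le a+(b^2+c)^{1/2},\tag{1.4}$$
so induction yields $\|x_h-x_0\|\le h\|v_0\|+(h\delta+\kappa h^3)^{1/2}$. Hence $F_h(h)\le2\delta/h$, and then $F_h(t)\le2\delta t/h^2$ by (1.3). In particular,
$$F_h(t)\le4\delta\qquad\text{if }t<2h\text{ or }h^2\ge N+1.\tag{1.5}$$

Now let $t\ge2h$ and put
$$w=x_t-2x_{t-h}+x_{t-2h}=\sum_{k=t-h}^{t-1}(v_k-v_{k-h}).$$
Summing (1.3) over these $k$ and using the Cauchy–Schwarz inequality, we obtain
$$E_h(t)\le E_h(t-h)-\frac\rho{h^3}\|w\|^2+\frac\delta h+\kappa h.$$
By the parallelogram law, $\|w\|^2/h^2=2E_h(t)+2E_h(t-h)-4E_{2h}(t)$. Therefore
$$(h+2\rho)E_h(t)\le(h-2\rho)E_h(t-h)+4\rho E_{2h}(t)+\delta+\kappa h^2.$$
Since $2(h-2\rho)\ge h$, it follows that
$$(h+2\rho)F_h(t)\le(h-2\rho)F_h(t-h)+4\rho F_{2h}(t)+\delta.\tag{1.6}$$

Let $M_h=\max\{4\delta,\max_tF_h(t)\}$, with $M_h=4\delta$ if $h>N+1$. If $M_h>4\delta$, then by (1.5) the maximum is attained at some $t\ge2h$, and (1.6) gives $4\rho M_h\le4\rho M_{2h}+\delta$. Thus in every case $M_h\le M_{2h}+\delta/(4\rho)$. By (1.5), $M_{2^J}=4\delta$. Hence
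$$F_1(N+1)\le M_1\le4\delta+\frac{J\delta}{4\rho},$$
which is the assertion. □

The last lemma is a discrete analogue of Brezis's regularizing estimate for gradient flows [4]. We shall need its leading constant to be exactly $1$.

**Lemma 1.4.** *Let $K\subset H$ be nonempty, closed and convex, and let $\phi:H\to\mathbb R$ be convex with $2$-Lipschitz gradient. Let $0<\beta<1$, $\gamma=1-\beta$ and $U=\beta I+\gamma P_K(I-\nabla\phi)$. Then $U$ is nonexpansive, and there are $m_0$ and $C$, depending only on $\beta$, such that*
$$\|U^{2m+1}x-U^{2m}x\|\le\Big(1+\frac C{\sqrt m}\Big)\frac{\|U^mx-x\|}m,\qquad x\in H,\ m\ge m_0.$$

*Proof.* Put
$$x_k=U^kx,\quad b_k=\nabla\phi(x_k),\quad y_k=P_K(x_k-b_k),\quad g_k=x_k-y_k,\quad \ell_k=\phi(x_k)-\langle b_k,g_k\rangle.$$
Then $v_k=x_{k+1}-x_k=-\gamma g_k$. By [2, Theorem 18.15], $\nabla\phi$ is $\frac12$-inverse-strongly monotone and
$$\phi(x_j)\ge\phi(x_i)+\langle b_i,x_j-x_i\rangle+\tfrac14\|b_i-b_j\|^2.$$
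In particular $U$ is nonexpansive and $\|g_k\|$ is nonincreasing. Since $\langle g_i-b_i,y_j-y_i\rangle\le0$, we obtain
$$\ell_j-\ell_i\ge\langle g_i,y_j-y_i\rangle+\langle b_i-b_j,g_j\rangle+\tfrac14\|b_i-b_j\|^2.\tag{1.7}$$

Fix $k$, and write $g=g_k$, $d=g_k-g_{k+1}$, $e=b_k-b_{k+1}$ and $\Delta_k=\|g_k\|^2-\|g_{k+1}\|^2$. Then $y_k-y_{k+1}=\gamma g-d$, and the projection inequalities give $\langle d-e,\gamma g-d\rangle\ge0$. Hence
$$\gamma\langle e,g\rangle\le\gamma\langle d,g\rangle+\tfrac14\|e\|^2.$$
As $\|e\|^2\le2\gamma\langle e,g\rangle$, we get $0\le\langle e,g\rangle\le2\langle d,g\rangle$. Lemma 1.2 gives $\|d\|^2\le\gamma\Delta_k/\beta$, so $2\langle d,g\rangle=\Delta_k+\|d\|^2\le\Delta_k/\beta$. Now (1.7) with $(i,j)=(k+1,k)$ yields
$$\ell_k-\ell_{k+1}\ge\langle g-d,\gamma g-d\rangle-\langle e,g\rangle\ge\gamma\|g\|^2-4\langle d,g\rangle\ge\gamma\|g_k\|^2-\frac2\beta\Delta_k.$$
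On the other hand, for $i<m$, (1.7) gives
$$\ell_i-\ell_m\le\langle g_i,y_i-y_m\rangle+\|g_m\|^2\le\langle g_i,x_i-x_m\rangle+\|g_i\|^2.$$

Fix an integer $c\ge(1+2/\beta)/\gamma$. Combining the last two estimates and multiplying by $2\gamma$, we find
$$2\sum_{k=i}^{m-1}\|v_k\|^2-(2c+1)\|v_i\|^2\le\|x_i-x_m\|^2-\|x_{i+1}-x_m\|^2.$$
Summation over $i<m$ gives $\sum_{k<m}(2(k-c)+1)\|v_k\|^2\le\|x_m-x_0\|^2$. For $m\ge c$, the negative coefficients sum to $-c^2$ and the positive ones to $(m-c)^2$. Thus
$$(m-c)\|v_m\|\le\|x_m-x_0\|+c\|v_0\|.\tag{1.8}$$

Finally, Lemma 1.2 gives $\frac\beta\gamma\sum_{i<m}\|v_{i+m}-v_i\|^2\le\|x_m-x_0\|^2$. So for some $i<m$,
$$\|v_i\|\le\|v_{i+m}\|+\sqrt{\gamma/(\beta m)}\,\|x_m-x_0\|.$$
Apply (1.8) to the orbit starting at $x_i$. Since $\|x_{i+m}-x_i\|\le\|x_m-x_0\|$, we get
$$(m-2c)\|v_{i+m}\|\le\big(1+c\sqrt{\gamma/(\beta m)}\big)\|x_m-x_0\|.$$
As $\|v_{2m}\|\le\|v_{i+m}\|$, the lemma follows with $m_0=4c$. □

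## 2. Main Results

We work with the following conditions.

$(A_1)$: The sets $\Omega_n$ are nonempty, closed and convex, and $d_H(\Omega_n,\Omega)\le\sigma_n$, where $1\ge\sigma_1\ge\sigma_2\ge\dots>0$.

$(A_2)$: The mappings $S_n:\Omega_n\to\Omega_n$ satisfy $\|S_nx-Sy\|\le\|x-y\|+\sigma_n$ for $x\in\Omega_n$ and $y\in\Omega$.

$(A_3)$: $\beta_n=\beta\in(0,1)$, $\lambda_n=\lambda\in(0,2\alpha]$ and $\alpha_n=2/(n+q)$, where $\gamma=1-\beta$ and $q=4/\gamma$.

Condition $(A_2)$ holds for $S_n=S=I$, and for $S_n=P_{\Omega_n}SP_\Omega$ with any $S$. After enlarging $\sigma_n$, it is also the form in which condition $(P_2)$ of [17] is used there. Under $(A_3)$ we have $\gamma_n\ge\gamma/2$.

All iterates lie in the bounded convex set $B=\{x:d(x,\Omega)\le1\}$. The letter $C$ denotes constants depending only on $\beta$ and on upper bounds for $\operatorname{diam}\Omega$ and $\alpha\sup_{x\in\Omega}\|Tx\|$. We write $v_n=x_{n+1}-x_n$ and $W_n=S_{n+1}P_{\Omega_{n+1}}(I-\lambda T)$.

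Let $i\le j$, $p\in\Omega_{i+1}$ and $p'\in\Omega_{j+1}$. Comparison with $SP_\Omega p'$ shows that $\|S_{i+1}p-S_{j+1}p'\|\le\|p-p'\|+4\sigma_{i+1}$. Also $d_H(\Omega_{i+1},\Omega_{j+1})\le2\sigma_{i+1}$. Hence Lemma 1.1 gives, for $x,y\in B$,
$$\max\big\{\|W_ix-Wy\|^2,\ \|W_ix-W_jy\|^2\big\}\le\|x-y\|^2+C\sigma_{i+1}.\tag{2.1}$$

**Theorem 2.1.** *Assume $(A_1)$–$(A_3)$, let $\{x_n\}$ be given by (1.1), and put $s_n=n^{-3}\sum_{k=1}^nk^2\sigma_k$. Then for every $n\ge1$,*

(1) $\displaystyle\frac1n\sum_{n/2\le k\le n}r(x_k)^2\le C\Big(\frac1{n^2}+s_n\Big)$,

(2) $\displaystyle r(x_n)^2\le C\Big(\frac1{n^2}+s_n\log\frac4{s_n}\Big)$.

*Proof.* Let $y_0=u$ and $y_{n+1}=\alpha_nu+\beta y_n+\gamma_nWy_n$ be the exact iteration. Put $w_n=y_{n+1}-y_n$ and $D=\operatorname{diam}\Omega$. As in [13],
$$\|w_{n+1}\|\le(1-\alpha_{n+1})\|w_n\|+(\alpha_n-\alpha_{n+1})D,$$
and $\|w_0\|\le2D/q$. By induction,
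$$\|w_n\|\le\frac{2D}{n+q-1}.\tag{2.2}$$

Put $a_n=\alpha_n/\gamma$, $\rho=\min\{\beta/\gamma,1/4\}$ and $z_n=a_nu+(1-a_n)W_nx_n$, so that $x_{n+1}=\beta x_n+\gamma z_n$. The sequence $\{y_n\}$ has the same form with $Wy_n$ in place of $W_nx_n$. Lemma 1.2 and (2.1) therefore give
$$\|x_{k+1}-y_{k+1}\|^2+\rho\|v_k-w_k\|^2\le(1-\alpha_k)\|x_k-y_k\|^2+C\sigma_{k+1}.\tag{2.3}$$
The numbers $\pi_k=(k+q-1)(k+q-2)$ satisfy $\pi_{k+1}(1-\alpha_k)=\pi_k$. Multiply (2.3) by $\pi_{k+1}$ and sum over $0\le k\le n$. This gives $\sum_{k\le n}\pi_{k+1}\|v_k-w_k\|^2\le Cn^3s_n$, whence
$$\sum_{n/2\le k\le n}\|v_k-w_k\|^2\le Cns_n.\tag{2.4}$$

By monotonicity, $\sigma_k\le24s_n$ for $k\ge n/2$. Since $v_k=\alpha_k(u-x_k)+\gamma_k(W_kx_k-x_k)$, (2.1) with $x=y$ shows that
$$r(x_k)^2\le C\big(\|v_k\|^2+n^{-2}+s_n\big),\qquad n/2\le k\le n.\tag{2.5}$$
Now (1) follows from (2.2), (2.4) and (2.5).

To prove (2), let $m=\min\{\lfloor n/2\rfloor,\lceil1/s_n\rceil\}$. We claim that
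$$\sum_{k=n-m}^n\|v_k-w_k\|^2\le C(m+1)s_n.$$
If $m=\lfloor n/2\rfloor$, this is (2.4). Otherwise $ms_n\ge1$, and it suffices to sum (2.3) over $n-m\le k\le n$. Together with (2.2), the claim gives an index $k_0\in[n-m,n]$ with
$$\|v_{k_0}\|^2\le C(n^{-2}+s_n).$$

For $n/2\le i<j\le n$, we have
$$z_j-z_i=(1-a_i)(W_jx_j-W_ix_i)+a_i\cdot\frac{a_j-a_i}{a_i}(u-W_jx_j).$$
By convexity of $\|\cdot\|^2$ and (2.1),
$$\|z_j-z_i\|^2\le\|W_jx_j-W_ix_i\|^2+C\frac{(a_i-a_j)^2}{a_i}\le\|x_j-x_i\|^2+Cs_n+C\frac{(j-i)^2}{n^3}.$$
By Lemma 1.2, the points $x_{k_0},\dots,x_{n+1}$ satisfy (1.2) with $\delta=Cs_n$ and $\kappa=C/n^3$. Since $n-k_0+1\le m+1\le\min\{n,3/s_n\}$, Lemma 1.3 yields
$$\|v_n\|^2\le C\big(n^{-2}+s_n\log(4/s_n)\big).$$
Then (2.5) gives (2). □

For the limiting residual, the special choice $(A_3)$ is not needed. In the next theorem even $\alpha_n=0$ is allowed.

**Theorem 2.2.** *Assume $(A_1)$ and $(A_2)$ with $\sigma_n=\sigma$. Suppose that*

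(1) $\alpha_n\to0$,

(2) $0<\varepsilon\le\beta_n\le1-\varepsilon$ *and* $\beta_{n+1}-\beta_n\to0$,

(3) $0<\lambda_n\le2\alpha$ *and* $\lambda_{n+1}-\lambda_n\to0$.

*Then, with $C$ depending on $\varepsilon$ instead of $\beta$, the sequence (1.1) satisfies*
$$\limsup_{n\to\infty}\|x_n-SP_\Omega(x_n-\lambda_nTx_n)\|\le C\sqrt{\sigma\log(4/\sigma)}.$$

*Proof.* Fix $m=\lceil1/\sigma\rceil$. Given $n\ge m$, form $W$ and $W_k$ with $\lambda=\lambda_n$. For $n-m\le k\le n$, define $z_k$ by $x_{k+1}=\beta_nx_k+(1-\beta_n)z_k$. By (1)–(3), all the numbers $\|z_k-W_kx_k\|$ are at most $\sigma$ once $n$ is large.

By Browder's fixed point theorem, $W$ has a fixed point $p\in\Omega$. From (2.1),
$$\|z_k-p\|^2\le\|x_k-p\|^2+C\sigma,\qquad\|z_j-z_i\|^2\le\|x_j-x_i\|^2+C\sigma.$$
Let $\rho=\min\{\varepsilon,1/4\}$. The first inequality and Lemma 1.2 give
$$\rho\|v_k\|^2\le\|x_k-p\|^2-\|x_{k+1}-p\|^2+C\sigma.$$
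Summing, we find $k_0\in[n-m,n]$ with $\|v_{k_0}\|^2\le C\sigma$. The second inequality gives (1.2) with $\delta=C\sigma$ and $\kappa=0$. Hence $\|v_n\|^2\le C\sigma\log(4/\sigma)$ by Lemma 1.3. Finally, $\|x_n-Wx_n\|\le\|v_n\|/\varepsilon+C\sqrt\sigma$. □

Next we show that gradients do not produce the logarithm.

**Theorem 2.3.** *Assume $(A_1)$ and $(A_3)$. Let $S_n=S=I$ and $T=\nabla f$, where $f:H\to\mathbb R$ is convex. Then for every $n\ge1$, the sequence (1.1) satisfies*
$$r(x_n)\le C\Big(\frac1n+\sqrt{\sigma_{\lceil n/2\rceil}}\Big).$$

*Proof.* Let $m_0$ be as in Lemma 1.4. We may assume $n\ge8m_0$. Put $\sigma=\sigma_{\lceil n/2\rceil}$, $a=\alpha_n/\gamma$ and
$$Ux=\alpha_nu+\beta x+\gamma_nWx.$$
Then $U$ maps $B$ into itself. It is the mapping of Lemma 1.4 for
$$K=au+(1-a)\Omega,\qquad\phi(x)=\frac a2\|x-u\|^2+(1-a)\lambda f(x),$$
because $P_K(au+(1-a)w)=au+(1-a)P_\Omega w$ for all $w$.

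For $n/2\le k\le l<n$ and $y\in B$, (2.1) and the bound $\alpha_l-\alpha_n\le C(n-k)/n^2$ give
$$\|x_{l+1}-Uy\|\le(\|x_l-y\|^2+C\sigma)^{1/2}+C(n-k)/n^2.$$
By (1.4) and induction,
$$\|x_{k+m}-U^mx_k\|\le C\Big(\sqrt{m\sigma}+\frac{m(n-k)}{n^2}\Big),\qquad n/2\le k\le k+m\le n.\tag{2.6}$$

Let $V_h(x)=\|U^hx-x\|/h$. This function is $(2/h)$-Lipschitz. Moreover $V_h\le V_1$, and $V_1$ does not increase along orbits of $U$. For $h\ge m_0$, Lemma 1.4 gives
$$V_h(U^{4h}x)\le V_1(U^{4h}x)\le(1+C/\sqrt h)V_{2h}(x).$$
Take $x=x_{n-8h}$ and use (2.6). For $m_0\le h\le n/16$, we obtain
$$V_h(x_{n-4h})\le\Big(1+\frac C{\sqrt h}\Big)V_{2h}(x_{n-8h})+C\Big(\sqrt{\frac\sigma h}+\frac h{n^2}\Big).$$

Iterate this over $h=m_0,2m_0,4m_0,\dots$, until reaching the value $h\in(n/16,n/8]$, for which $V_h\le C/n$ on $B$. The product of the factors $1+C/\sqrt h$ is bounded, and the additive terms sum to at most $C(\sqrt\sigma+1/n)$. Thus
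$$V_{m_0}(x_{n-4m_0})\le C(\sqrt\sigma+1/n).$$
Since $V_1(U^{4m_0}x)\le V_1(U^{2m_0}x)\le CV_{m_0}(x)$, one more use of (2.6) gives $V_1(x_n)\le C(\sqrt\sigma+1/n)$. It remains to note that $\gamma_nr(x_n)\le V_1(x_n)+C\alpha_n$. □

We turn to lower bounds. Regard $H=\ell^2(\mathbb C)\times\mathbb R$ as a real Hilbert space. For $j\ge0$, choose $\mu_j\in\mathbb C$ with $|\mu_j|=2^{-j}$ and $\operatorname{Re}\mu_j=4^{-j}$. Put $Az=(\mu_jz_j)_{j\ge0}$ and
$$T(z,t)=(Az,1),\qquad\Omega=\Big\{(z,t):\|z\|\le1,\ \sup_j|\mu_jz_j|^2\le t\le1\Big\}.\tag{2.7}$$
Since $\langle Az,z\rangle=\|Az\|^2$, the mapping $T$ is $1$-inverse-strongly monotone. We take $\lambda=1$, $S_n=S=I$ and $u=0$. As $P_\Omega(0,-1)=0$, the exact iteration stays at the solution $0$.

**Theorem 2.4.** *Assume $(A_3)$. Let $\{\sigma_n\}\subset(0,1]$ be nonincreasing, and let $\mathcal N$ be an infinite set of positive integers. For the problem (2.7) there are sets $\Omega_n\subset\Omega$ satisfying $(A_1)$ such that*
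$$r(x_N)\ge c\sqrt{\sigma_N\log\min\{N,4/\sigma_N\}}-\frac1N$$
*for infinitely many $N\in\mathcal N$. Here $c>0$ depends only on $\beta$.*

*If only the coordinate $j=0$ is kept, then $H=\mathbb R^3$ and $T$ is the gradient of a convex function, and the same holds with the lower bound $c\sqrt{\sigma_N}-1/N$.*

*Proof.* We first show that
$$r(z,t)\ge\|Az\|.\tag{2.8}$$
The set $\Omega$ is invariant under the reflection of any one coordinate $z_j$ in a real line through the origin. Hence the $j$-th coordinate of $W(z,t)=P_\Omega((I-A)z,t-1)$ is a real multiple of $(1-\mu_j)z_j$. Since $\operatorname{Re}\big(\bar\mu_j(1-\mu_j)\big)=0$, the decomposition $z_j=(1-\mu_j)z_j+\mu_jz_j$ is orthogonal. This proves (2.8).

Now fix $N\ge4$ and put $\tau=\sigma_N/4$. Let $J\ge1$ be the largest integer with $4^J\le\min\{N,1/\tau\}$. In the three-dimensional case take $J=1$ instead. We construct $\Omega_1,\dots,\Omega_N$ so that each coordinate $j<J$ is excited on its own time scale.

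While $N-k\ge2\cdot4^{J-1}$, set $\Omega_{k+1}=\Omega$, so that $x_{k+1}=0$. This covers all $k\le N/2$. For the remaining $k<N$, write $x_k=(z^k,t_k)$ and $\nu_{k,j}=\beta+\gamma_k(1-\mu_j)$. Say that step $k$ *pushes* the coordinate $j<J$ if
$$4^j\le N-k<2\cdot4^j.$$
Each such coordinate is pushed $4^j$ times, and each step pushes at most one coordinate. If step $k$ pushes $j$, let $f_k\in\ell^2(\mathbb C)$ be supported on that coordinate, with modulus $2^{-j}\sqrt\tau$ and the argument of $\nu_{k,j}z^k_j$ (any argument if this number is $0$). Otherwise let $f_k=0$. Define
$$\zeta=(I-A)z^k+f_k,\qquad p=(\zeta,\tau),\qquad w=x_k-Tx_k,$$
$$\Omega_{k+1}=\{y\in\Omega:\langle w-p,y-p\rangle\le0\}.$$

We check inductively that $0\le t_k\le\tau$, and that $|z^k_j|$ is at most $2^{-j}\sqrt\tau$ times the number of earlier pushes of $j$. Assume this for $k$. Since $|1-\mu_j|\le1$, we have $|\zeta_j|\le2^j\sqrt\tau$ for $j<J$, and $\zeta_j=0$ for $j\ge J$. Hence $|\mu_j\zeta_j|^2\le\tau$ and $\|\zeta\|^2\le4^J\tau\le1$. So $p\in\Omega$, and therefore $P_{\Omega_{k+1}}w=p$. It follows that
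$$t_{k+1}=\beta t_k+\gamma_k\tau,\qquad|z^{k+1}_j|=|\nu_{k,j}|\,|z_j^k|+\gamma_k|f_{k,j}|.\tag{2.9}$$
As $|\nu_{k,j}|\le1$, the induction is complete.

Next we estimate the Hausdorff distance. We have $w-p=-(f_k,b)$ with $b=1+\tau-t_k\ge1$. If $(z,t)\in\Omega$ and $t\ge4\tau$, then
$$|\langle f_k,z-\zeta\rangle|\le\sqrt\tau(\sqrt t+\sqrt\tau)\le t-\tau\le b(t-\tau),$$
so $(z,t)\in\Omega_{k+1}$. Thus $(z,\max\{t,4\tau\})\in\Omega_{k+1}$ for every $(z,t)\in\Omega$, and $d_H(\Omega_{k+1},\Omega)\le4\tau=\sigma_N$.

We now bound $z^N$ from below. We have
$$|\nu_{k,j}|\ge\operatorname{Re}\nu_{k,j}\ge(1-\alpha_k)(1-4^{-j}).$$
For $k\ge N/2$, the product $\prod_{l=k}^{N-1}(1-\alpha_l)=\pi_k/\pi_N$ is at least $1/4$. For $j\ge1$, we have $(1-4^{-j})^{2\cdot4^j}\ge(3/4)^8>1/10$. So by (2.9), each push of $j$ contributes at least $(\gamma/2)2^{-j}\sqrt\tau/40$ to $|z_j^N|$. This is also true for $j=0$, which is pushed at the last step. Consequently $|\mu_jz^N_j|\ge\gamma\sqrt\tau/80$ for all $j<J$, and (2.8) gives
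$$r(x_N)\ge\frac\gamma{160}\sqrt{J\sigma_N}.\tag{2.10}$$

Finally, choose $4\le N_1<N_2<\cdots$ in $\mathcal N$ with $N_l\ge2N_{l-1}$ and $\pi_{N_{l-1}}/\pi_{N_l}\le1/(4N_l)$. This is possible because $\pi_N$ grows quadratically. Put $N_0=0$, and for $N_{l-1}<k\le N_l$ use the sets constructed for $N=N_l$. Since $\{\sigma_n\}$ is nonincreasing, $(A_1)$ holds.

For $l\ge2$, compare the resulting sequence with the one constructed above for $N_l$ alone. At time $N_{l-1}$ they differ by at most $2$. Afterwards, up to time $N_l$, both are driven by the same mappings, and the $k$-th of these is $(1-\alpha_k)$-Lipschitz. So at time $N_l$ they differ by at most $1/(2N_l)$. Since $r$ is $2$-Lipschitz, (2.10) proves both assertions. □

**Corollary 2.5.** *Fix $\beta\in(0,1)$, and let $\{\sigma_n\}\subset(0,1]$ be nonincreasing. Consider (1.1) under $(A_1)$–$(A_3)$.*

(1) *The estimate $r(x_n)=O(1/n)$ holds for all problems and all admissible perturbations if and only if $\sigma_n=O(1/(n^2\log n))$.*

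(2) *It holds for all problems and perturbations as in Theorem 2.3 if and only if $\sigma_n=O(1/n^2)$.*

(3) *If $\sigma_n=\sigma$, then $r(x_n)\le C\big(1/n+\sqrt{\sigma\log(4/\sigma)}\big)$ for all $n\ge1$. For the single problem (2.7) and every $\sigma\in(0,1]$, some admissible perturbation gives $\limsup_nr(x_n)\ge c\sqrt{\sigma\log(4/\sigma)}$.*

*Proof.* The function $s\log(4/s)$ increases on $(0,1]$. If $\sigma_n=O(1/(n^2\log n))$, then $s_n$ obeys the same bound. If $\sigma_n=\sigma$, then $s_n\le\sigma$. Hence all the upper bounds follow from Theorems 2.1 and 2.3.

Conversely, suppose that $N^2\sigma_N\log N\to\infty$ along a set $\mathcal N$. The quantity $N^2\sigma_N\log\min\{N,4/\sigma_N\}$ equals $N^2\sigma_N\log N$ if $\sigma_N\le4/N$, and is at least $4N\log4$ otherwise. So it also tends to infinity along $\mathcal N$, and Theorem 2.4 gives $\limsup_nnr(x_n)=\infty$. The lower bounds in (2) and (3) are immediate from Theorem 2.4. □

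**Remark 2.6.** Let $\sigma_n=\sigma$, and choose $k\in[n/2,n]$ to minimize the observable quantity $\|x_{k+1}-x_k\|$. By (2.2), (2.4) and (2.5),
$$r(x_k)\le C(1/n+\sqrt\sigma).$$
No method can improve the term $\sqrt\sigma$. In $\mathbb R^2$, take $Tx=x+(0,1)$, $\lambda=1$ and $S=I$, so that $r(x)=\|x-P_\Omega(0,-1)\|$. The segments with endpoints $\pm(\sqrt\sigma,0)$ and $\pm(\sqrt\sigma,-\sigma)$ are within Hausdorff distance $\sigma$, so either may be the true set behind the same data $\{\Omega_n\}$. The projections of $(0,-1)$ onto them are $\sqrt{\sigma/(1+\sigma)}$ apart. Every point therefore has residual at least $\sqrt{\sigma/8}$ for one of the two problems.

**Remark 2.7.** Theorems 2.1 and 2.2 fail for $\beta_n=0$. In $\mathbb R^2$, take $\Omega=[-1,1]\times\{0\}$, $T\equiv(0,1)$, $\lambda=1$, $S_n=S=-I$, $u=0$ and any $\alpha_n\to0$. For $0<\theta<\pi/6$, let $\Omega_n$ be the segment with endpoints $\pm\xi_n$, where $\xi_n=(\cos\theta,(-1)^n\sin\theta)$. Then $d_H(\Omega_n,\Omega)\le\theta$, and $x_n=(-1)^nb_n\xi_n$ with
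$$b_0=0,\qquad b_{n+1}=(1-\alpha_n)\min\{1,\ b_n\cos2\theta+\sin\theta\}.$$
For $0\le b\le1$ we have $b\cos2\theta+\sin\theta-b\ge\sin\theta\,(1-2\sin\theta)>0$, so $b_n\to1$. Hence $\liminf_nr(x_n)\ge2\cos\theta>1$, however small $\theta$ is.

**Remark 2.8.** For constant errors $\sigma$, the proof of Theorem 2.4 uses about $\log(1/\sigma)$ coordinates. We do not know whether the logarithm is necessary in a fixed finite dimension. Nor do we know whether the condition $\beta_{n+1}-\beta_n\to0$ can be removed from Theorem 2.2.

## References

[1] Ya. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York (1996), 15–50.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer (2017).

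[3] M. Bravo, R. Cominetti and M. Pavez-Signé, *Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces*, Math. Program., **175** (2019), 241–262.

[4] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland (1973).

[5] D. Cortild, C. Cartis and J. Peypouquet, *Stochastic Krasnoselskii–Mann iterations: convergence without uniformly bounded variance*, arXiv:2604.22581.

[6] O. Devolder, F. Glineur and Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., **146** (2014), 37–75.

[7] N. Harvey, C. Liaw, Y. Plan and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, Proc. COLT (2019).

[8] T. Laakso, *Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$*, Bull. London Math. Soc., **34** (2002), 667–676.

[9] J. Lee, *Optimal oracle complexity of dual Halpern iteration in normed spaces*, arXiv:2610.26484.

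[10] L. Liang, Z. Xu, K.-C. Toh and J.-J. Zhu, *An inexact Halpern iteration with application to distributionally robust optimization*, arXiv:2402.06033.

[11] J. J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations, **26** (1977), 347–374.

[12] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML (2022).

[13] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640–660.

[14] O. Shamir and T. Zhang, *Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes*, Proc. ICML (2013).

[15] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305** (2005), 227–239.

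[16] R. Tamizholi, S. Chandak and R. Singh, *Optimal last-iterate bounds for nonexpansive stochastic approximation*, arXiv:2611.13846.

[17] W. Xu and Y. Wang, *On the stability of iterative approximations of inverse-strongly monotone mapping*, Nonlinear Funct. Anal. Appl., **13** (2008), 817–829.

[18] L. Yang, H. Lan, D. Hou, L. Liang and K.-C. Toh, *An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem*, arXiv:2610.05742.
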